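# Plants Sharing an Optimal Output Feedback Gain in Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Output feedback learning methods for discrete-time linear quadratic regulation (LQR) seek a gain $\mathcal K^*=K^*M$ that acts on filtered inputs and outputs. This paper asks how much of the plant this model-free gain determines. We fix positive definite weights, the order $n$, the number $m\le n$ of inputs and the number $p$ of outputs, and we count the observer gain that defines $M$ as part of the design. If $p<m$, almost every design is determined by its gain. If $p=m$, almost every observer-based controller is optimal for a finite, odd number of plants. If $p>m$, almost every such controller is optimal for a nonempty manifold of plants of dimension $n(p-m)$. For one input and one output, and any stable observer polynomial, the number of plants is at most $(n+2)2^{n-1}$ for almost every gain and at least $2^n-1$ on an open set of gains. The lower bound becomes $2^{n+1}-1$ when the observer poles are real, distinct and nonzero. We also determine the generic ambiguity that remains when the value matrix is known and $p\le n$.

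## 1. Introduction

Adaptive dynamic programming computes optimal controllers from data without first identifying the plant. When the state is not measured, it is replaced by past inputs and outputs (Lewis & Vamvoudakis, 2011) or by filtered ones (Rizvi & Lin, 2019, 2023). Xie et al. (2025) added an autonomous generator for the observer error and obtained an exact parameterization $x=M\eta$, where $\eta$ is the state of a user-defined internal model. Their algorithms aim at the gain $\mathcal K^*=K^*M$ and the value matrix $\mathcal P^*=M^TP^*M$.

For one input and one output, $\mathcal K^*$ has $3n$ entries. This is also the number of parameters of a plant together with its initial state. It is therefore natural to ask whether the model-free gain is the model in other coordinates. Is every gain optimal for some plant, and can it be optimal for several?

The classical inverse problem fixes the plant and seeks the cost (Kalman, 1964). For fixed cost and state feedback, Polderman (1986) studied the manifold of pairs $(A,B)$ with the same optimal gain. Van Waarde et al. (2020) showed that input-state data which determine the LQR gain also determine the plant, apart from a degenerate case. That result concerns the data, which are not available in our question. For Markov decision processes, recovery of the dynamics from policies or values has been studied by Richens et al. (2025), Letcher et al. (2026) and Batra (2026).

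The closest work is De Bruyne et al. (1998), who use dual Youla parameterizations to characterize the plants having the same LQG controller as a given plant. Here the order and the observer polynomial are prescribed, and no plant is assumed to exist. We know of no earlier existence theorem or count for this problem. We make three contributions.

1. For positive definite weights and $m\le n$, we determine the generic size of the set of plants with a given gain. The main step is an existence and parity theorem for square plants. In particular, when $p\ge m$, almost every observer-based controller is optimal for some plant.
2. For one input and one output, we show that the largest number of plants occurring on an open set of gains is $2^{n+O(\log n)}$, for every stable observer polynomial.
3. For $m,p\le n$, we show that the pair $(\mathcal K^*,\mathcal P^*)$ generically leaves one plant if $p\le m$, exactly two if $p=m+1$, and a continuum otherwise.

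Section 2 formulates the problem. Section 3 treats general dimensions, and Section 4 analyzes the number of plants and the role of the value matrix. Section 5 revisits an example of Xie et al. (2025), and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Matrices and polynomials are real. They are called Schur if their eigenvalues or roots lie in the open unit disk. The orthogonal projector onto a subspace $E$ is $\Pi_E$, and $O(k)$ is the orthogonal group. For a polynomial $q$, we write $q_*(z)=q(1/z)$. A dot denotes a first-order variation.

"Almost every" refers to Lebesgue measure. We use standard facts on semialgebraic sets and maps (Bochnak et al., 1998), Sard's theorem and parametric transversality (Hirsch, 1976).

### 2.2. Plant and Preliminaries

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$.

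**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is observable.

The stage cost is $y^TQ_yy+u^TRu$, with known $Q_y>0$ and $R>0$. After rescaling $y$ and $u$, we take $Q_y=I$ and $R=I$. The optimal input is $u=-K^*x$, where $(P^*,K^*)$ is the stabilizing solution of
$$P=A^TPA+C^TC-K^T(I+B^TPB)K,\qquad (I+B^TPB)K=B^TPA. \tag{2}$$
This solution exists and is analytic in $(A,B,C)$ on the set of stabilizable and detectable triples. Under Assumption 1, $P^*>0$ (Lancaster & Rodman, 1995). We write $K^*=\phi(A,B,C)$.

We next recall the internal model of Xie et al. (2025). The user chooses a monic Schur polynomial $\Lambda$ of degree $n$. Let $(\mathcal A,\mathsf b)$ be its companion pair, so that
$$(zI-\mathcal A)^{-1}\mathsf b=\operatorname{col}(1,z,\dots,z^{n-1})/\Lambda(z).$$
Each component of $u$ and $y$ drives a copy of $(\mathcal A,\mathsf b)$ from the zero state. A further block $\eta_\varepsilon(k)=\mathcal A_\varepsilon^k\eta_\varepsilon(0)$ runs autonomously, where $\mathcal A_\varepsilon$ has characteristic polynomial $\Lambda$ and $\eta_\varepsilon(0)$ is a cyclic vector. Together these blocks form $\eta\in\mathbb R^{n(m+p+1)}$.

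A *design* is a tuple $(A,B,C,L,x_0)$ such that Assumption 1 holds and $F=A-LC$ has characteristic polynomial $\Lambda$. Its state satisfies
$$x(k+1)=Fx(k)+Bu(k)+Ly(k). \tag{3}$$
By the Cayley–Hamilton theorem, there are unique matrices $M_v$, for $v\in\mathbb R^n$, and $M_\varepsilon$ with
$$M_v\mathcal A^k\mathsf b=F^kv,\qquad M_\varepsilon\eta_\varepsilon(k)=F^kx_0\qquad(k\ge0). \tag{4}$$
Then (3) gives $x=M\eta$, where
$$M=[M_{B_1},\dots,M_{B_m},M_{L_1},\dots,M_{L_p},M_\varepsilon]$$
and $B_i$, $L_j$ are the columns of $B$, $L$. The *gain* of the design is $\mathcal K^*=K^*M$, and its *value matrix* is $\mathcal P^*=M^TP^*M$.

**Remark 1.** For $p=1$, the plant and $\Lambda$ determine $L$. For $p\ge2$ they need not, and the filtered signals are redundant; see Chen et al. (2026) for continuous time. Our statements then concern $K^*M$ for the $L$ of the design, rather than every matrix producing the same input.

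### 2.3. Problem Formulation

**Problem 1.** Given the weights, the internal model and a gain, determine the designs having that gain, up to a change of state coordinates.

Define the open sets
$$\mathcal D=\{\kappa=(F,B,L,K): F\text{ Schur}\},$$
$$\mathcal O=\{\theta=(F,B,L,C):F\text{ Schur},\ (F+LC,B)\text{ stabilizable}\}.$$
A point $\kappa$ is an *observer-based controller*, consisting of the filter (3) and the feedback $u=-Kx$. The map
$$\Psi:\mathcal O\to\mathcal D,\qquad \Psi(\theta)=\big(F,B,L,\phi(F+LC,B,C)\big)$$
is analytic and semialgebraic. The paths $(tF,B,L,tC)$, $0\le t\le1$, show that $\mathcal O$ is connected. Hence an analytic matrix function that has full rank at one point of $\mathcal O$ has full rank almost everywhere.

Let $\mathcal C(\kappa)$ be the set of matrices $C$ for which the plant $(F+LC,B,C)$ satisfies Assumption 1 and has optimal feedback $K$. The next lemma reduces Problem 1 to this set.

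**Lemma 1.**

(a) *Suppose that a design has $(F,[B,L,x_0],K^*)$ minimal, and put $\kappa=(F,B,L,K^*)$. Up to similarity and without repetition, the designs with the same gain are $(F+LC',B,C',L,x_0)$, $C'\in\mathcal C(\kappa)$. They share the same $M$, which has rank $n$.*

(b) *If $(F+LC,B)$ is controllable and $C'\ne C$, the plants defined by $C$ and $C'$ have different transfer functions.*

(c) *The triple $(F,B,K)$ is minimal for almost every $\kappa$, and also for $\kappa=\Psi(\theta)$ for almost every $\theta$.*

*Proof.* By (4), knowing the gain is equivalent to knowing $K^*F^k[B,L,x_0]$ for all $k$. Also, $M$ depends only on $(F,B,L,x_0)$, and its image is the reachable subspace of $(F,[B,L,x_0])$. Part (a) follows because minimal realizations are related by a unique similarity.

For (b), suppose that the transfer functions agree, and apply the same input to both plants from the zero state. By (3) their states agree. Thus $C-C'$ vanishes on all reachable states, and $C=C'$.

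In (c), only observability of $(F,K^*)$ needs an argument, and one example suffices. Take $L=0$, a diagonal Schur $A$ with distinct nonzero entries, an observable pair $(A,C)$, and $B=\delta B_0$. As $\delta\to0$, we have $K^*/\delta\to B_0^TW_oA$, where $W_o>0$ is the observability Gramian. A suitable $B_0$ makes all entries of this limit nonzero. ∎

**Lemma 2.** *Let $\kappa\in\mathcal D$ and $A_K=F+LC-BK$. Then $C\in\mathcal C(\kappa)$ if and only if there is $P>0$ with*
$$P=A_K^TPA_K+K^TK+C^TC,\qquad K=B^TPA_K. \tag{5}$$
*In that case $P=P^*$.*

*Proof.* Equations (5) are equivalent to (2) with $A=F+LC$, which proves necessity. Conversely, suppose that (5) holds. If $A_Kv=\lambda v$ with $|\lambda|\ge1$, then $Kv=0$ and $Cv=0$. Hence $Fv=\lambda v$, so $v=0$. Thus $A_K$ is Schur.

If $Av=\lambda v$ and $Cv=0$ with $v\neq0$, then $Fv=\lambda v$, so $|\lambda|<1$. But (2) gives $\bar v^TPv\le|\lambda|^2\bar v^TPv$, a contradiction. Thus $(A,C)$ is observable. ∎

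## 3. Main Results

We first show that $\mathcal C(\kappa)$ is almost never empty when $p\ge m$. We then show that the gain generically determines the plant when $p<m$.

### 3.1. At Least as Many Outputs as Inputs

We use a degree argument, a method applied to interpolation with a degree constraint by Georgiou (1987). The following is the homotopy invariance of the mod 2 intersection number (Hirsch, 1976, Ch. 5).

**Lemma 3.** *Let $\sigma_t$, $0\le t\le1$, be a jointly continuous family of sections of a smooth vector bundle over a manifold without boundary, with rank equal to the dimension of the base. Suppose that all their zeros lie in one compact set. If $\sigma_0$ and $\sigma_1$ are smooth near their zeros and these zeros are nondegenerate, then their numbers of zeros are finite and have the same parity.*

Let $p=m$. Equations (5) say that the map $x\mapsto(P^{1/2}A_Kx,-Kx,Cx)$ has squared norm $x^TPx$, and that its image is orthogonal to all vectors $(P^{1/2}Bv,v,0)$. We take these two subspaces as unknowns, since they range over a compact set.

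Write the points of $\mathbb R^{n+2m}$ as $(\xi,u,y)$, and let $\mathbb H=\{y=0\}$. Let $\mathcal N$ be the manifold of triples $(E,E',\Theta)$, where

- $E\subset\mathbb H$ is a subspace of dimension $m$;
- $E'\subset E^\perp$ is a subspace of dimension $n$;
- $\Theta:E'\to\mathbb R^n$ is linear.

Its dimension is $2mn+n^2$. Put
$$H=\operatorname{col}(F,K),\qquad X=(1-t)I+t\,\Theta\Theta^T,$$
$$G_X(\xi,u,y)=\operatorname{col}(X^{1/2}\xi-Bu-Ly,\ -u),$$
where $\Theta^T$ is the Euclidean adjoint. Define
$$\sigma_t(E,E',\Theta)=\Big((X^{1/2}\xi-Bu)\big|_E,\ \ G_X|_{E'}-H\Theta\Big). \tag{6}$$
This is a continuous section of $\operatorname{Hom}(E,\mathbb R^n)\oplus\operatorname{Hom}(E',\mathbb R^{n+m})$, which also has rank $2mn+n^2$. Zeros of $\sigma_1$ with singular $\Theta$ do not represent plants, so we first exclude them.

**Lemma 4.** *Let $p=m\le n$. For almost every $\kappa\in\mathcal D$, the map $\Theta$ is invertible at every zero of $\sigma_1$.*

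*Proof.* We may assume that $B$ is injective. Consider zeros with $\operatorname{rank}\Theta=\operatorname{rank}X=n'=n-k$, where $k\ge1$. Let $\pi(\xi,u,y)=u$, and put
$$\Sigma=\pi\Pi_E\pi^T,\qquad \mathcal R=G_X\Pi_{E^\perp}G_X^T=G_XG_X^T-\operatorname{diag}(0,\Sigma).$$
Thus $\mathcal R$ is determined by $(X,B,\Sigma,L)$. The tuples $(X,B,\Sigma,L,H)$ arising from such zeros form a semialgebraic set. We show that its dimension is less than $\dim\mathcal D=n(n+m)+2nm$.

*Step 1: the choices of $X$ and $H$.* Fix $(X,B,\Sigma,L)$ and a factorization $X=VV^T$, where $V$ has $n'$ columns. The orthogonal complement of $\ker\Theta$ in $E'$ has an orthonormal basis in which $\Theta$ has matrix $V$. The map $G_X$ vanishes on $\ker\Theta$, and $E'$ has codimension $m$ in $E^\perp$. Therefore
$$\mathcal R=[HV,W][HV,W]^T \tag{7}$$
for some $W$ with $m$ columns.

Any two such factors differ by an orthogonal matrix on the right. So $HV$ lies in a linear image of the manifold of orthonormal $n'$-frames in $\mathbb R^{n'+m}$, which has dimension $n'm+n'(n'-1)/2$. Given $HV$, the matrix $H$ has $k(n+m)$ free parameters. The matrices $X$ form a set of dimension $nn'-n'(n'-1)/2$. These three numbers add up to $n(n+m)$.

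It remains to show that, for fixed $X$, the possible triples $(B,\Sigma,L)$ have dimension less than $2nm$. Let $E_0=\ker X\times\{0\}\times\{0\}$.

*Step 2: the case $E\perp E_0$.* On $E$ we have $\xi\in\operatorname{im}X$ and $X^{1/2}\xi=Bu$, so $u$ determines $\xi$. Hence $E$ is a graph over $u\in\mathbb R^m$. It follows that $\operatorname{im}B\subset\operatorname{im}X$ and that $B$ determines $\Sigma$. The dimension is at most $n'm+nm<2nm$.

*Step 3: the case $j:=\dim(E_0\cap E^\perp)<k$.* Let $\operatorname{rank}[X,B]=n-i$ and $h=m-k+i$. Modulo $\operatorname{im}X$, the matrix $B$ has size $k\times m$ and rank $k-i$. Such $B$ form a set of codimension $ih$.

The solutions of $X^{1/2}\xi=Bu$ in $\mathbb H$ form an orthogonal sum $E_0\oplus E_1$ with $\dim E_1=h$, and $E$ has codimension $i$ in this sum. Hence
$$\Sigma=\pi\Pi_{E_1}\pi^T-\sum_{l=1}^i\omega_l\omega_l^T,\qquad \omega_l\in\pi E_1 .$$
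This gives at most $ih$ parameters. So the pairs $(B,\Sigma)$ have dimension at most $nm$.

Fix such a pair. The space $\mathcal V=G_X(E^\perp\cap\mathbb H)$ is the image of $\mathcal R-\operatorname{diag}(LL^T,0)$, so it depends only on $(X,B,\Sigma)$. Since $\ker G_X\cap\mathbb H=E_0$, it has dimension $n-j$. It projects onto the last $m$ coordinates: otherwise $E$ would contain a vector $(0,w,0)\neq0$, which forces $Bw=0$. Thus $\mathcal V\cap(\mathbb R^n\times\{0\})$ has dimension at most $n-m$.

Now $\operatorname{im}\mathcal R=\mathcal V+(\operatorname{im}L\times\{0\})$. For $L$ outside a proper algebraic set, this space has dimension $n-j+m>n'+m$, contradicting (7). So the possible $L$ have dimension less than $nm$. ∎

**Theorem 1.** *Let $m\le n$ and $m\le p$. The following statements hold for almost every $\kappa\in\mathcal D$, and also for $\kappa=\Psi(\theta)$ for almost every $\theta\in\mathcal O$.*

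(a) *If $p=m$, then $\mathcal C(\kappa)$ has a finite, odd number of elements, and all the corresponding plants are controllable.*

(b) *If $p>m$, then $\mathcal C(\kappa)$ is a smooth manifold of dimension $n(p-m)$, in which the controllable plants form a nonempty open set.*

*Proof.* Let $p=m$. We may assume that $(F,K)$ is observable, that $B^TL$ is invertible, and that the conclusion of Lemma 4 holds.

*Step 1: compactness.* Choose $J_0$ so that all eigenvalues of $F+J_0K$ equal $2$. Put $J_1=(F+J_0K)^{-1}$ and $J=J_1[I,J_0]$. Then $JH=I$ and $J_1$ is Schur. At a zero of $\sigma_t$ we have $\Theta=JG_X|_{E'}$, so
$$\Theta\Theta^T\le JG_XG_X^TJ^T=J_1XJ_1^T+Z_0,\qquad Z_0=JG_0G_0^TJ^T.$$
Hence $X\le I+Z_0+J_1XJ_1^T$, and iteration gives
$$X\le\sum_{l\ge0}J_1^l(I+Z_0)(J_1^T)^l .$$
So $\Theta$ is bounded uniformly in $t$, and all zeros lie in a compact set.

*Step 2: the section $\sigma_0$.* Here $X=I$. The first component of (6) vanishes exactly when $E$ is the kernel $\{(Bv,v,0)\}$ of a surjection $\mathbb H\to\mathbb R^n$. Then $E^\perp=\{(\xi,-B^T\xi,y)\}$. If $G_I$ vanishes on such a vector, then $B^T\xi=0$ and $\xi=Ly$, so $y=0$ and $\xi=0$. Thus $G_I:E^\perp\to\mathbb R^{n+m}$ is invertible.

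Modulo $\operatorname{im}H$, the second component vanishes exactly when $E'$ is the kernel of the induced surjection $E^\perp\to\mathbb R^{n+m}/\operatorname{im}H$. The remaining equation is $\Theta=JG_I|_{E'}$. So $\sigma_0$ has exactly one zero. In the order $E,E',\Theta$, its derivative is block triangular with invertible diagonal blocks, and the zero is nondegenerate.

*Step 3: the section $\sigma_1$.* At a zero, put $P=X^{-1}$ and write $\Theta^{-1}x=(\xi,u,y)$. Define $C$ by $y=Cx$. Then (6) gives
$$\Theta^{-1}x=(P^{1/2}A_Kx,\,-Kx,\,Cx),\qquad E=\{(P^{1/2}Bv,v,0)\}. \tag{8}$$
The identity $\|\Theta^{-1}x\|^2=x^TPx$ and the relation $E\perp E'$ are the two equations (5). Conversely, a solution of (5) with $P>0$ defines a zero through (8). By Lemma 2, the zeros of $\sigma_1$ correspond bijectively to $\mathcal C(\kappa)$.

Where $\Theta$ is invertible, $\sigma_1$ is smooth jointly in its argument and $\kappa$. At a zero, variations of $B$ produce every variation of the first component, because $\pi|_E$ is invertible. Variations of $H$ fix the first component and produce every variation of the second. By parametric transversality, all zeros are nondegenerate for almost every $\kappa$.

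Lemma 3 now shows that $\mathcal C(\kappa)$ has finite, odd cardinality. Since $\dim\mathcal O=\dim\mathcal D$, the null set of uncontrollable plants has null image under $\Psi$. This proves (a) for almost every $\kappa$.

*Step 4: the case $p>m$.* Let $L'$ consist of the first $m$ columns of $L$. For almost every $\kappa$, part (a) gives $C'\in\mathcal C(F,B,L',K)$ with a controllable plant. Then $\operatorname{col}(C',0)\in\mathcal C(\kappa)$. By Sard's theorem, almost every fiber of $\Psi$ is a manifold of dimension $n(p-m)$, and $\mathcal C(\kappa)$ is open in the fiber. This proves (b) for almost every $\kappa$.

In both cases the image of $\Psi$ has positive measure. So $\Psi$ is a submersion at some point, and therefore almost everywhere. Preimages of null sets are then null, which gives the statements for almost every $\theta$. ∎

**Remark 2.** When the plant is known and the cost is unknown, optimality imposes inequalities on the gain (Kalman, 1964). In the setting of Theorem 1, a necessary condition for optimality that uses only the controller and the weights can exclude no more than a null set.

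### 3.2. More Inputs than Outputs

Let $p<m\le n$, and let $v$ be the $(p+1)$st unit vector of $\mathbb R^n$. For $\dot C\in\mathbb R^{p\times n}$ and $c\in\mathbb R^{1\times n}$, define
$$\mathcal J_\theta(\dot C,c)=\partial_A\phi\,[L\dot C+vc]+\partial_C\phi\,[\dot C],$$
with derivatives taken at $(F+LC,B,C)$.

**Lemma 5.** *The linear map $\mathcal J_\theta$ is injective for almost every $\theta\in\mathcal O$.*

*Proof.* One example suffices. Take $C=[I_p,0]$ and $B=\operatorname{col}(I_m,0)$. With $\hat P=P^*(I+BB^TP^*)^{-1}$, equations (2) read
$$P^*=C^TC+A^T\hat PA,\qquad \phi=B^T\hat PA .$$
Near $A=0$, the matrix $\hat P$ is analytic and even in $A$, with constant term $\frac12C^TC$. Hence the first $p$ rows of $\phi$ and its $(p+1)$st row are, respectively,
$$\tfrac12CA+O(\|A\|^3),\qquad \tfrac12(CAv)^TCA\,(I-\tfrac12C^TC)A+O(\|A\|^5).$$

Let $A=\epsilon A_0$ with $CA_0v\ne0$, and suppose that $\partial_A\phi[C^TY+vc]=0$. The first expansion gives $\|Y\|=O(\epsilon^2)\|c\|$. The second then gives
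$$\tfrac12\epsilon^2\|CA_0v\|^2\|c\|=O(\epsilon^4)\|c\|.$$
For small fixed $\epsilon>0$, it follows that $c=0$ and $Y=0$.

Keep this plant and take $L=tC^T$. Substituting $\dot C=Y/t$ shows that the map defining $\mathcal J$ is injective for large $t$. Its entries are polynomial in $t$, so it is injective for all but finitely many $t$. These include small values for which $F=A-LC$ is Schur. ∎

The next proof compares tangent spaces, as in identifiability proofs for tensor decompositions (Chiantini & Ottaviani, 2012).

**Theorem 2.** *Let $p<m\le n$. Then $\mathcal C(\kappa)$ is empty for almost every $\kappa\in\mathcal D$. For almost every $\theta=(F,B,L,C)\in\mathcal O$, we have $\mathcal C(\Psi(\theta))=\{C\}$.*

*Proof.* The first statement follows from $\dim\mathcal O<\dim\mathcal D$.

Almost every $\theta$ satisfies Assumption 1, so that $C\in\mathcal C(\Psi(\theta))$. Suppose that a second element $C'\neq C$ exists on a set of positive measure. This set is semialgebraic. By semialgebraic choice, it contains an open set on which $\tau(\theta)=(F,B,L,C')$ can be chosen smoothly, with $\Psi\circ\tau=\Psi$.

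Take $\theta$ in this open set with $\mathcal J_\theta$ injective. Then $d\Psi_\theta$ is injective. By the chain rule its image lies in that of $d\Psi_{\tau(\theta)}$, so the two images are equal.

For $\ell\in\mathbb R^{n\times p}$, the plant is constant along the curve $(F-t\ell C',B,L+t\ell,C')$. Therefore $(-\ell C',0,\ell,0)$ lies in the image of $d\Psi_{\tau(\theta)}$, and hence in that of $d\Psi_\theta$. This means that some $\dot C$ satisfies
$$\partial_A\phi\,[L\dot C+\ell(C-C')]+\partial_C\phi\,[\dot C]=0 .$$
Take $\ell=vw^T$. Injectivity of $\mathcal J_\theta$ gives $w^T(C-C')=0$ for every $w\in\mathbb R^p$, a contradiction. ∎

By Lemma 1, for almost every $\theta$ and every $x_0$, the gain then determines both the plant and its initial state, up to similarity.

## 4. Multiplicity and Identifiability Analysis

We now bound the odd number in Theorem 1 for one input and one output. We then ask whether the value matrix distinguishes plants with the same gain.

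### 4.1. Multiplicity Analysis

Let $m=p=1$ and fix $\Lambda$. For $\mathcal K\in\mathbb R^{1\times3n}$, let $N_\Lambda(\mathcal K)$ be the number of similarity classes of designs with gain $\mathcal K$.

An observable plant is specified, up to similarity, by the polynomials $a=\det(zI-A)$ and $b=aC(zI-A)^{-1}B$. Put
$$r=\Lambda\big(1+K^*(zI-F)^{-1}B\big),\qquad s=\Lambda K^*(zI-F)^{-1}L.$$
The first $2n$ entries of the gain are the coefficients of $r-\Lambda$ and $s$. If $r,s$ are coprime, then $(F,[B,L],K^*)$ is minimal, and the last $n$ entries correspond bijectively to $x_0$. In that case $N_\Lambda(\mathcal K)$ is the number of plants with the given $(r,s)$.

With $d=\det(zI-A+BK^*)$ and $S=1+B^TP^*B$, the separation principle and the return difference identity give the classical equations (Kučera, 1979)
$$ar+bs=\Lambda d,\qquad aa_*+bb_*=S\,dd_* . \tag{9}$$
We regard (9) as $3n+1$ equations in $(a,b,d,S)$, where $a,d$ are monic of degree $n$ and $\deg b<n$. A solution is *good* if $a,b$ are coprime and $d$ is Schur. It is *nondegenerate* if the Jacobian in these unknowns is invertible.

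Every good solution defines a plant with the given $(r,s)$. Indeed, the second equation determines the Schur factor $d$ from $(a,b)$, and the first then determines $(r,s)$ by coprimeness.

We also use the following observation. If $q\ne0$ has no two roots, equal or distinct, with product one, then
$$\dot qq_*+q\dot q_*=0,\quad\deg\dot q\le\deg q\quad\Longrightarrow\quad\dot q=0. \tag{10}$$
To see this, note that $q$ is coprime to $z^{\deg q}q_*$. So $\dot q$ is a scalar multiple of $q$, and the scalar must vanish. In particular, $(d,S)\mapsto Sdd_*$ has an invertible derivative when $d$ is Schur and $S>0$.

**Lemma 6.** *For every $\Lambda$ and almost every $(r,s)$, each solution of (9) for which $d$ has all its roots in the closed unit disk is good and nondegenerate.*

*Proof.* If $a,b$ are coprime, then $d$ has no root on the unit circle, and the solution is good. Otherwise write $a=ga'$ and $b=gb'$, where $g=\gcd(a,b)$ is monic of degree $k\ge1$. Since $g$ divides $\Lambda d$, its roots lie in the closed disk. Uniqueness of spectral factorization gives $d=gd'$, where $d'$ is the monic Schur factor of degree $n-k$ belonging to $(a',b')$. Hence $a'r+b's=\Lambda d'$.

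The pair $(a',b')$ has $2(n-k)$ parameters, and for each pair the solutions $(r,s)$ have at most $k$ parameters. These $(r,s)$ therefore form a null set.

On coprime pairs, $(a,b)\mapsto(r,s)$ is smooth. Consider a kernel vector of the Jacobian of (9) at a good solution. By (10), $(\dot d,\dot S)$ is the variation induced by $(\dot a,\dot b)$. The induced variation of $(r,s)$ then satisfies $a\dot r+b\dot s=0$, so it is zero. At a regular point of the map, this forces the kernel vector to vanish. Sard's theorem completes the proof. ∎

**Theorem 3.** *Let $m=p=1$. For every monic Schur $\Lambda$ of degree $n$ and almost every $\mathcal K\in\mathbb R^{1\times3n}$, the number $N_\Lambda(\mathcal K)$ is odd and*
$$1\le N_\Lambda(\mathcal K)\le(n+2)2^{n-1}.$$

*Proof.* Take coprime $r,s$ as in Lemma 6. The first equation of (9) expresses $(a,b)$ as an affine function of $d$. The second becomes $n+1$ equations in $(d,S)\in\mathbb R^n\times\mathbb R$. The coefficient of $z^n$ gives $a(0)=Sd(0)$, of bidegree $(1,1)$. The other equations have bidegree at most $(2,1)$.

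By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of nondegenerate solutions is at most the coefficient of $t_1^nt_2$ in $(t_1+t_2)(2t_1+t_2)^n$. This coefficient is $(n+2)2^{n-1}$.

For the parity, note that the monic polynomials $d$ with roots in the closed disk form a compact set. Moreover, $(a,b,S)$ depends continuously on $(d,\Lambda,r,s)$ near the given data. By Lemma 6 and the implicit function theorem, all nearby triples $(\Lambda,r,s)$ have the same number of solutions with such $d$, and these solutions are good.

Realize the given triple by some $\kappa\in\mathcal D$, and perturb $\kappa$ slightly so that Theorem 1(a) applies. By Lemma 1(a), the common number of solutions is odd. ∎

For the lower bound we use a form of the Nevanlinna–Pick theorem (Garnett, 1981, Ch. I). Given values, not all zero, at $l+1$ distinct points of the open disk, the analytic interpolant of least supremum norm is unique. It is a constant multiple of a Blaschke product of degree at most $l$. For real data, uniqueness makes it real.

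**Theorem 4.** *Let $m=p=1$. For every monic Schur $\Lambda$ of degree $n$, there is a nonempty open set of gains on which $N_\Lambda\ge2^n-1$. If the roots of $\Lambda$ are real, distinct and nonzero, there is a nonempty open set on which*
$$N_\Lambda\ge2^{n+1}-1 .$$

*Proof.* We construct two families of solutions for small $s$. The numerator $b$ is large in the first family and bounded in the second.

Let $r$ be monic with distinct roots $\rho_1,\dots,\rho_n\in(-1,1)$ satisfying $\rho_i\Lambda(\rho_i)\ne0$. For $w\in\mathbb R^n$, let $s_1$ be the polynomial of degree less than $n$ with $s_1(\rho_i)=w_i\rho_i\Lambda(\rho_i)$. Substitute
$$s=\epsilon s_1,\qquad b=\beta/\epsilon,\qquad S=T/\epsilon^2 .$$
Then (9) becomes
$$ar+\beta s_1=\Lambda d,\qquad \epsilon^2aa_*+\beta\beta_*=T\,dd_* , \tag{11}$$
which also makes sense at $\epsilon=0$.

*Step 1: choice of $w$.* Let $\mathcal I\subset\{1,\dots,n\}$ have $l+1\ge1$ elements. For $c\neq0$ and a monic Schur polynomial $e$ of degree $l$, put $\tilde e=z^le_*$ and
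$$\chi_{\mathcal I}(c,e)=\left(\frac{e(\rho_i)}{c\,\tilde e(\rho_i)}\right)_{i\in\mathcal I}.$$
Real multiples of real Blaschke products of degree less than $l$ depend on at most $l$ parameters, so they produce a null set of values. Thus, for almost every $w$, the least-norm interpolant gives a pair $(c,e)$ with $\chi_{\mathcal I}(c,e)=(w_i)_{i\in\mathcal I}$.

By Sard's theorem, we may assume that $d\chi_{\mathcal I}$ is invertible at this pair. Since the pair depends only on $(w_i)_{i\in\mathcal I}$, we may also assume that
$$e(\rho_j)\ne cw_j\tilde e(\rho_j)\qquad(j\notin\mathcal I). \tag{12}$$
Fix $w$ with these properties for every nonempty $\mathcal I$.

*Step 2: one solution for each subset.* Put
$$g=\prod_{j\notin\mathcal I}(z-\rho_j),\qquad \beta=c\,g\tilde e,\qquad d=z\,ge,\qquad T=c^2 .$$
The second equation of (11) holds at $\epsilon=0$. The first has a monic solution $a$ exactly when
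$$g(\rho_i)\big[e(\rho_i)-cw_i\tilde e(\rho_i)\big]=0\qquad(i=1,\dots,n), \tag{13}$$
and this holds by construction.

The polynomial $d$ is Schur. A common root of $a$ and $\beta$ would be a root of $\Lambda d$, so it would lie in the disk and equal some $\rho_j$ with $j\notin\mathcal I$. This is impossible by (12), because
$$a\prod_{i\in\mathcal I}(z-\rho_i)=z\Lambda e-c\tilde es_1 .$$
The roots of $\beta$ in the disk determine $\mathcal I$. We have therefore found $2^n-1$ distinct solutions with $a,\beta$ coprime and $d$ Schur.

*Step 3: nondegeneracy.* Let $g$ and $e$ vary among monic polynomials of their degrees. The map $(c,g,e)\mapsto cg\tilde e$, between spaces of dimension $n$, has an invertible derivative. Indeed, if the variation of $cg\tilde e$ vanishes, coprimeness of $g$ and $\tilde e$ gives $\dot g=0$. The normalization $\tilde e(0)=1$ then gives $\dot c=0$ and $\dot e=0$.

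Consider a kernel vector of the Jacobian of (11) at $\epsilon=0$. Its component $\dot\beta$ comes from a unique $(\dot c,\dot g,\dot e)$. By (10), $(\dot d,\dot T)$ must be the corresponding variation of $(zge,c^2)$. Hence the variation of (13) vanishes. The equations with $i\notin\mathcal I$, together with (12), give $\dot g=0$. Those with $i\in\mathcal I$ give $d\chi_{\mathcal I}(\dot c,\dot e)=0$. So $\dot c=0$, $\dot e=0$, and finally $\dot a=0$.

By the implicit function theorem, (9) has $2^n-1$ good nondegenerate solutions for all small $\epsilon\ne0$. Along each of them, $\|b\|\to\infty$ as $\epsilon\to0$. For fixed small $\epsilon$, they persist for all nearby $(r,s)$, including an open set of coprime pairs. This proves the first statement.

*Step 4: the second family.* Suppose that $\Lambda$ has real, distinct, nonzero roots. Choose $b_0$ of degree $n-1$ with simple roots in $(0,1)$, none of them a root of $\Lambda$. Define $S_0>0$ and a monic Schur $r$ of degree $n$ by
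$$S_0\,rr_*=\Lambda\Lambda_*+b_0(b_0)_* .$$
After scaling $b_0$ to be small, $r$ is close to $\Lambda$, so its roots are real, distinct and nonzero. It is coprime to $\Lambda$, since $b_0(b_0)_*$ does not vanish at the roots of $\Lambda$. Thus Steps 1–3 apply to this $r$.

Reflecting any subset of the roots of $b_0$ in the unit circle, rescaling, and choosing a sign gives $2^n$ polynomials $b$ with $bb_*=b_0(b_0)_*$. Each gives a good solution $(\Lambda,b,r,S_0)$ of (9) at $s=0$.

For a kernel vector at such a solution, the first equation gives $\dot ar=\Lambda\dot d$, so $\dot a=\dot d=0$. The coefficient of $z^n$ in the second gives $\dot S\,r(0)=0$, so $\dot S=0$. Then (10) gives $\dot b=0$. These solutions are therefore nondegenerate, and they persist at $s=\epsilon s_1$ with bounded $b$.

For small $\epsilon\neq0$ the two families are disjoint. All $2^{n+1}-1$ solutions persist for nearby $(r,s)$, which proves the second statement. ∎

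**Remark 3.** For real, distinct, nonzero observer poles, Theorems 3 and 4 determine the largest multiplicity on an open set when $n=1$ and $n=2$. It is $3$ and $7$, respectively. For $n\ge3$ we have not determined it exactly.

### 4.2. Identifiability from the Value Matrix

We return to general $m$ and $p$.

**Proposition 1.** *Suppose that a design has $(F,[B,L,x_0],K^*)$ minimal and $\operatorname{rank}(C+L^TP^*A)=p$. Then the similarity classes of designs with the same pair $(\mathcal K^*,\mathcal P^*)$ are in bijection with*
$$O\big(p-\operatorname{rank}B^TP^*L\big).$$
*In particular, if $m,p\le n$, then for almost every $\theta\in\mathcal O$ and every $x_0$ there is one class if $p\le m$, there are two if $p=m+1$, and there is a continuum if $p\ge m+2$.*

*Proof.* Write $P=P^*$. By Lemma 1(a), we must count the $C'\in\mathcal C(\kappa)$ with the same Riccati solution $P$. Put
$$\Gamma=I+L^TPL,\qquad Z(C')=\Gamma^{1/2}C'+\Gamma^{-1/2}L^TPF .$$
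The matrix $(F+LC')^TP(F+LC')+C'^TC'$ differs from $Z(C')^TZ(C')$ by a term independent of $C'$. By (2) and Lemma 2, the conditions on $C'$ are therefore
$$Z(C')^TZ(C')=Z(C)^TZ(C),\qquad B^TPL(C'-C)=0 .$$

Since $Z(C)=\Gamma^{-1/2}(C+L^TPA)$ has full row rank, the first condition says that $Z(C')=UZ(C)$ for a unique $U\in O(p)$. The second becomes $B^TPL\Gamma^{-1/2}(U-I)=0$. It says that $U^T$ fixes a subspace of dimension $\operatorname{rank}B^TPL$ pointwise. This gives the bijection.

For a fixed plant, $P>0$ does not depend on $L$. If $m,p\le n$ and $B,C$ have full rank, then almost every $L$ gives $\operatorname{rank}B^TPL=\min(m,p)$ and $\operatorname{rank}(C+L^TPA)=p$. Lemma 1(c) supplies minimality. ∎

## 5. Numerical Example

The first example of Xie et al. (2025) has
$$A=\begin{bmatrix}1&0.5\\0&0.6\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[1,\ 1],\quad x_0=\begin{bmatrix}0\\10\end{bmatrix},$$
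with unit weights and observer poles $0.95$ and $0.6$. The reported optimal gain is
$$\mathcal K^*=[-0.3708,\ 0.6180,\ -0.0185,\ 0.0309,\ 0.5020,\ -0.8944].$$
Here $L=\operatorname{col}(0.05,0)$ and $K^*=[k_1,k_2]\approx[0.618034,\ 0.698213]$. The plant is uncontrollable, but $(F,[B,L,x_0],K^*)$ is minimal, so Lemma 1(a) applies.

For $C'=[c_1,c_2]$, the matrix $A_K$ is upper triangular, with diagonal entries $f=0.95+0.05c_1-k_1$ and $0.6$. Eliminating $P$ from (5) gives
$$(c_1^2+k_1^2)f=k_1(1-f^2),$$
$$k_2(f+k_1)(1-0.6f)=k_1(0.45+0.05c_2)+0.6fc_1c_2 .$$
The first equation is cubic in $c_1$, and the second is linear in $c_2$. All three solutions are real, have $|f|<1$ and define observable plants. Their rounded values are:

| $C'$ | First row of $A'=F+LC'$ | $f$ | $P_{11}$ |
|---|---|---|---|
| $[1,\ 1]$ | $[1,\ 0.5]$ | $0.3820$ | $1.618$ |
| $[-1.3360,\ -1.3236]$ | $[0.8832,\ 0.3838]$ | $0.2652$ | $2.331$ |
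| $[-6.3342,\ -5.9098]$ | $[0.6333,\ 0.1545]$ | $0.0153$ | $40.514$ |

The three plants share $B$, $x_0$, $M$ and $\mathcal K^*$. The original has transfer function $1/(z-1)$. The other two are open-loop stable and respond to the input with the opposite sign. Their value matrices differ, in agreement with Proposition 1.

## 6. Conclusion

For positive definite weights, fixed order and $m\le n$, the optimal output feedback gain generically determines the plant when $p<m$. It leaves a finite, odd number of plants when $p=m$, and a manifold of dimension $n(p-m)$ when $p>m$. With one input and one output, almost every gain is optimal for some plant, and exponentially many plants share each gain in a nonempty open set. The value matrix generically removes the finite ambiguity for square plants. The exact largest multiplicity remains open for single-input single-output plants of order $n\ge3$ and for square plants with several inputs.

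## References

Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, Q., Liu, M., Wang, L., Lin, Z., & Fu, M. (2026). Reinforcement learning-based output feedback LQR for continuous-time MIMO systems. arXiv:2608.11750.

Chiantini, L., & Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 1018–1037.

De Bruyne, F., Anderson, B. D. O., & Gevers, M. (1998). On plant and LQG controller continuity questions. *Automatica*, 34, 631–635.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Georgiou, T. T. (1987). A topological approach to Nevanlinna–Pick interpolation. *SIAM Journal on Mathematical Analysis*, 18, 1248–1260.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

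Kalman, R. E. (1964). When is a linear control system optimal? *Journal of Basic Engineering*, 86, 51–60.

Kučera, V. (1979). *Discrete Linear Control: The Polynomial Equation Approach*. Wiley.

Lancaster, P., & Rodman, L. (1995). *Algebraic Riccati Equations*. Clarendon Press.

Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., & Richardson, O. (2026). Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

Lewis, F. L., & Vamvoudakis, K. G. (2011). Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 41, 14–25.

Morgan, A., & Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24, 101–113.

Polderman, J. W. (1986). A note on the structure of two subsets of the parameter space in adaptive control problems. *Systems & Control Letters*, 7, 25–34.

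Richens, J., Abel, D., Bellot, A., & Everitt, T. (2025). General agents contain world models. arXiv:2506.01622.

Rizvi, S. A. A., & Lin, Z. (2019). Output feedback Q-learning control for the discrete-time linear quadratic regulator problem. *IEEE Transactions on Neural Networks and Learning Systems*, 30, 1523–1536.

Rizvi, S. A. A., & Lin, Z. (2023). A note on state parameterizations in output feedback reinforcement learning control of linear systems. *IEEE Transactions on Automatic Control*, 68, 6200–6207.

van Waarde, H. J., Eising, J., Trentelman, H. L., & Camlibel, M. K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65, 4753–4768.

Xie, K., Guay, M., Wang, S., Deng, F., & Lu, M. (2025). Optimal output feedback learning control for discrete-time linear quadratic regulation. arXiv:2503.06226.
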